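# The Optimal Rate of Asynchronous Federated Convex Optimization with Hessian and Higher-Order Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated models are often fitted on machines of very different speeds, and a server that does not wait for the slow ones must work with stale gradients. Hessians can correct these gradients, but existing theory does not say how much time this saves. We determine the optimal rate for minimizing a sum of $J$ convex functions over a convex set of radius $R$. The $j$-th function has an $M_j$-Lipschitz derivative of order $p_j$, and its worker needs time $t_j$ to return all derivatives up to that order. These constants are known, and server computation is not charged. For every deadline $T\ge 2\max_j t_j$, the dimension-free minimax error is of order

$$\sum_{j=1}^J M_jR^{p_j+1}\Big(\frac{t_j}{T}\Big)^{(3p_j+1)/2},$$

with constants that depend only on the largest order. The upper bound is attained by a deterministic algorithm. The lower bound holds in high dimension for all randomized algorithms that query feasible points. With Hessian correction, the leading term of the optimal running time therefore depends on a power mean of the response times with exponent $7/2$, whereas synchronous methods pay for their maximum.

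## 1 Introduction

Spatial data are commonly collected by devices that cannot pool their observations. Shi et al. (2025) showed that a low-rank Gaussian process model for such data can be fitted by minimizing a sum of local functions and a common term. They proposed to do this asynchronously, with the server using each worker's Hessian to correct its stale gradient. In their experiments this correction, combined with two stabilizing devices, clearly improves on the basic asynchronous iteration.

Their analysis does not detect the improvement. For both versions the proved contraction factor has the form $1-c/((\tau+1)(\bar\tau+1))$, where $\tau$ and $\bar\tau$ are the maximal and average staleness. Quantifying the gain is the first problem they leave open.

We study the algorithm-independent form of this problem: when workers of unequal speeds return Hessians, what is the best accuracy attainable by a given deadline?

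The difficulty is that two known tools do not combine well. Optimal second-order methods choose their step size according to the length of the step just computed, so their future query points are hard to predict. Methods that query different functions at different frequencies are usually nested. They lose a factor at each level of nesting and leave fast workers idle while slow ones compute.

This work solves the problem for convex local functions, with known constants and free server computation. The contributions are threefold.

1. We give an algorithm whose error is the sum of the optimal errors of the individual workers, each at its own speed (Theorem 1). There is no logarithmic factor, and the constant depends neither on $J$ nor on the ratios of the speeds. Workers may use different orders.
2. We prove a matching high-dimensional lower bound, including for randomized algorithms that query feasible points (Theorem 2). A single instance is hard for all workers at once.
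3. We obtain the optimal running time under Hessian correction (Corollary 1). For strongly convex objectives we obtain it up to a $\log\log$ factor on the slowest response time (Corollary 2).

The main idea is to force the server's iterates to be $\tfrac12$-Hölder continuous in wall-clock time. Every worker's future query points then become predictable, to the accuracy that its own speed requires.

Section 2 reviews related work. Section 3 states the model, Section 4 presents the algorithm, and Section 5 gives the results. All proofs are in the Appendix.

## 2 Background

### 2.1 Asynchronous Optimization

Incremental aggregated gradient methods converge linearly under strong convexity and bounded staleness (Vanli et al., 2018). Zheng et al. (2017) proposed to compensate for delays with curvature information. Rodomanov and Kropotov (2016) and Soori et al. (2020) proved local superlinear convergence for incremental Newton and asynchronous quasi-Newton methods.

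We measure cost in the fixed computation model of Tyurin and Richtárik (2023). If only the smoothness of the sum is constrained, the whole difficulty can be placed on the slowest worker (see Tyurin, 2026). We therefore keep a separate smoothness constant for each worker, as Shi et al. (2025) do.

### 2.2 Higher-Order Methods

For one convex function with a Lipschitz $p$-th derivative, the optimal error after $N$ queries is of order $N^{-(3p+1)/2}$. Monteiro and Svaiter (2013) and Gasnikov et al. (2019) attained it up to a logarithm, which Kovalev and Gasnikov (2022) and Carmon et al. (2022) removed. Lower bounds are due to Arjevani et al. (2019) and, for randomized methods up to logarithms, to Garg et al. (2021).

For sums, Lan and Ouyang (2022) separated the gradient complexities of two smooth functions. Kamzolov et al. (2020) separated the complexities of two functions of higher order, up to logarithms. Recent second-order finite-sum methods (Tsedenov and Kovalev, 2026; Zhang et al., 2026) minimize the total number of queries rather than the time. We know of no earlier optimal time bound of order two or higher for workers of unequal speeds.

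Our algorithm borrows separate averaging points from gradient sliding, and a target level from bundle methods (Lemaréchal et al., 1995; Lan, 2015). Its limit on step lengths is related to ball acceleration (Carmon et al., 2020). Our lower bound uses chain functions as in Arjevani et al. (2019), with the flat regions and random rotations of Woodworth and Srebro (2016). The new ingredients are the control of all time scales at once, the gradual correction of delayed cuts, and the nesting of the chains.

## 3 Federated Optimization with Unequal Speeds

We consider

$$F^*=\min_{x\in X}F(x),\qquad F(x)=\sum_{j=1}^Jf_j(x)+h(x),$$

where worker $j$ holds $f_j$ and the server knows $h$ and $X$.

**Assumption 1 (Convexity).** The set $X\subset\mathbb R^d$ is compact and convex, and lies within distance $R$ of a known point $x_0\in X$. The function $h$ is convex and continuous on $X$. Each $f_j$ is convex on an open convex set containing $X$.

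**Assumption 2 (Smoothness).** On that set, the derivative of $f_j$ of order $p_j\ge1$ is $M_j$-Lipschitz in the operator norm.

**Assumption 3 (Response times).** Worker $j$ processes one query $q\in X$ at a time. Within time $t_j>0$ it returns $f_j(q)$ and the derivatives of $f_j$ at $q$ up to order $p_j$. Workers run in parallel. The server knows $R$ and all $(p_j,M_j,t_j)$, and its own computations take no time.

Write $t_{\max}$ and $t_{\min}$ for the extreme response times, and set

$$P=\max_jp_j,\quad \gamma_j=\frac{3p_j+1}2,\quad\gamma=\max_j\gamma_j,\qquad \mathcal E(T)=\sum_{j=1}^JM_jR^{p_j+1}\Big(\frac{t_j}T\Big)^{\gamma_j}.$$

An answer at $q$ gives the server a model $m_j(\cdot\,;q)$ of $f_j$. For $p_j\le2$ it is the Taylor polynomial of degree $p_j$. For $p_j\ge3$ we follow Nesterov (2021) and add $p_jM_j\|y-q\|^{p_j+1}/(p_j+1)!$. The Hessian of this term is at least $M_j\|y-q\|^{p_j-1}I/(p_j-1)!$, which dominates the Taylor error of $\nabla^2f_j$. So the model is always convex on $X$, and Taylor's theorem gives

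$$\|\nabla m_j(y;q)-\nabla f_j(y)\|\le M_j\|y-q\|^{p_j},\qquad |m_j(y;q)-f_j(y)|\le M_j\|y-q\|^{p_j+1}.\tag{1}$$

**Remark 1 (Relation to gradient correction).** For $p_j=2$ we have $\nabla m_j(y;q)=\nabla f_j(q)+\nabla^2f_j(q)(y-q)$. This is the corrected gradient of Shi et al. (2025), applied to all parameter blocks. Their theory assumes that the sum is strongly convex. Assumption 1 needs no strong convexity, but it requires every local function to be convex.

## 4 Asynchronous Algorithm

The algorithm is a sequence of phases. A phase receives a point $y_0\in X$, a bound $G\ge F(y_0)-F^*$ and a tolerance $\sigma>0$. It runs for at most $n=2K$ ticks of equal duration, where $K$ is a power of two. Worker $j$ is assigned a power of two $n_j\le K$ such that it can answer five queries in $n_j$ ticks. Put

$$\delta=\frac{4R^2}{n},\qquad\lambda=\frac{\delta}{8\sigma},\qquad\theta=F(y_0)-\frac G2 .$$

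**Two clocks.** Let $z_0=x_0$. Tick $s$ produces a point $z_s\in X$, which is either accepted or rejected. Let $v_s$ be the number of points accepted up to tick $s$. Let $S_v$ be $Ky_0$ plus the sum of the first $v$ accepted points.

For worker $j$, *epoch* $k\ge0$ consists of the ticks $kn_j<s\le(k+1)n_j$. Tick $s$ belongs to *block* $b=\lfloor v_{s-1}/n_j\rfloor$. Epochs follow wall-clock time, while blocks follow acceptances.

**Local surrogates.** Define

$$A_{j,b}=K+bn_j,\qquad Y_{j,b}(z)=\frac{S_{bn_j}+n_jz}{A_{j,b+1}} .$$

The map $Y_{j,b}$ sends $X$ into $X$. For a tick $s$ in block $b$, let

$$\psi_{j,s}(z)=\frac{A_{j,b+1}\,m_j(Y_{j,b}(z);q_{j,s})-U_{j,b}}{n_j},\qquad \varphi_{j,s}(z)=\frac{A_{j,b+1}\,f_j(Y_{j,b}(z))-U_{j,b}}{n_j}.$$

Here $U_{j,0}=Kf_j(y_0)$, and $U_{j,b+1}-U_{j,b}$ is the sum of $\psi_{j,s}(z_s)$ over the $n_j$ accepted ticks of block $b$. The server knows $\psi_{j,s}$, but not its exact counterpart $\varphi_{j,s}$.

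The query point $q_{j,s}$ is a forecast. Suppose that $s$ lies in epoch $k$ and block $b$, and let $a=\max(k-1,0)\,n_j$. Then $q_{j,s}$ is the value that $Y_{j,b}(z_a)$ takes when every point accepted after tick $a$ is replaced by $z_a$. At tick $a$ there are at most three possible values of $b$, since $v_a\le v_{s-1}<v_a+2n_j$. The server queries all the corresponding forecasts.

**Delayed slope correction.** The server maintains the 1-strongly convex function

$$\Phi(z)=\frac12\|z-x_0\|^2+\sum_s\lambda_s\Big[h(z)-\theta+\sum_{j=1}^Jc_{j,s}(z)\Big]_+ .\tag{2}$$

The sum runs over past ticks, and its $s$-th summand is called *cut* $s$. Let $\bar s$ be the last tick of the epoch of worker $j$ that contains $s$. The term $c_{j,s}$ goes through three stages.

1. It starts as $\psi_{j,s}$.
2. At the end of tick $\bar s$ it is replaced by its tangent at $z_{\bar s}$, and the worker is queried at $Y_{j,b}(z_{\bar s})$. The answer determines $d_{j,s}=\nabla\varphi_{j,s}(z_{\bar s})-\nabla\psi_{j,s}(z_{\bar s})$.
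3. In each of the ticks $\bar s+n_j+1,\dots,\bar s+2n_j$, the function $n_j^{-1}\langle d_{j,s},z-z_{\bar s}\rangle$ is added to it.

An epoch meets at most two blocks, so stage 2 needs at most two queries per epoch. Together with the three forecasts this makes five, and every answer arrives before it is used.

---

**Algorithm 1 (One phase).** Obtain every $f_j(y_0)$ and the model for epoch 0. Send the forecasts for epoch 1. For $s=1,\dots,n$:

1. Apply the stage-3 corrections of this tick, and let $V_s^-=\min_X\Phi$.
2. Add cut $s$. If the weight $\lambda_s=\lambda$ gives $\min_X\Phi\le V_s^-+\delta$, use it and *accept*. Otherwise choose $\lambda_s\in(0,\lambda)$ with $\min_X\Phi=V_s^-+\delta$ and *reject*. Let $z_s$ be the minimizer and $V_s$ the minimum.
3. If $v_s=K$, return $S_K/(2K)$.
4. For each $j$ with $n_j\mid s$, take the stage-2 tangents. If $s<n$, send worker $j$ its correction queries and its forecasts for the epoch after next.

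If the loop ends without returning, return $y_0$.

---

In short phases some workers are too slow to take part, and their initial models are used instead. Let $r$ be the least integer with $(3/4)^r\le2^{-\gamma-1}$. Put $T_i=2^{-i}T/(2r)$ and $C_0=28\cdot280^P\cdot20^\gamma$.

---

**Algorithm 2 (Deadline $T\ge2t_{\max}$).** Query all workers at $x_0$, and let $y$ minimize $h+\sum_jm_j(\cdot\,;x_0)$ over $X$. If all $M_j=0$, return $y$.

Otherwise choose $I\ge1$ with $T_I\le t_{\min}$ and set $G=2\mathcal E(T_I)$. For $i=I,I-1,\dots,1$, repeat the following $r$ times, allotting time $T_i$ to each repetition:

1. *Freeze* the workers with $20t_j>T_i$: for this phase, replace $f_j$ by $m_j(\cdot\,;x_0)$ and treat it as part of $h$.
2. Choose a power of two $n\ge2$ such that the tick length $T_i/(2n)$ is at most $5t_{\min}$. For each remaining worker, let $n_j$ be the least power of two such that $n_j$ ticks last at least $5t_j$.
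3. Set $\sigma=C_0\mathcal E(T_i)$. Replace $y$ by the output of Algorithm 1 with inputs $(y,G+2\sigma,\sigma)$, and replace $G$ by $\frac34G+14\sigma$.

Return $y$.

---

## 5 Theoretical Analysis

We first analyze one phase. Define

$$\rho_j=14\sqrt{n_j\delta},\qquad\beta_j=M_j\Big(\frac{5n_j\rho_j}{K}\Big)^{p_j}.$$

The number $\rho_j$ will bound the movement of $z_s$ during an epoch of worker $j$, and $\beta_j$ the resulting gradient error. We require

$$\sigma\ \ge\ \sum_j\rho_j\beta_j=\sum_j28\cdot280^{p_j}M_jR^{p_j+1}\Big(\frac{n_j}n\Big)^{\gamma_j}.\tag{3}$$

**Lemma 1.** Suppose Assumptions 1–3 and (3) hold, and put $V_0=0$. The following hold for all ticks executed by Algorithm 1.

(a) $\|z_s-z_{s'}\|\le14\sqrt{\delta|s-s'|}$ for $s,s'\ge0$.

(b) If $s\le s'$ lie in the same epoch of worker $j$, then
$$\|\nabla\varphi_{j,s}(z_{s'})-\nabla\psi_{j,s}(z_{s'})\|\le\beta_j,\qquad|\varphi_{j,s}(z_{s'})-\psi_{j,s}(z_{s'})|\le5\rho_j\beta_j .$$

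(c) $|V_s^--V_{s-1}|\le\delta/4$.

Part (a) has the same constant on every time scale, which is why the number of distinct speeds does not enter the results. It also explains the exponent. While worker $j$ computes, $z_s$ moves by order $R(t_j/T)^{1/2}$, and the forecast is off by order $R(t_j/T)^{3/2}$. The error charged to the worker is $M_j$ times the first distance times the $p_j$-th power of the second.

**Proposition 1.** Under the conditions of Lemma 1, the output $y$ of Algorithm 1 satisfies $F(y)-F^*\le\frac34G+10\sigma$.

**Theorem 1 (Upper bound).** Suppose Assumptions 1–3 hold and $T\ge2t_{\max}$. Algorithm 2 stops by time $T$, and its output satisfies

$$F(y)-F^*\le C\,\mathcal E(T),$$

where $C$ depends only on $P$.

**Theorem 2 (Lower bound).** Fix $J$, $R$, $T$ and all $(p_j,M_j,t_j)$, and let each response take exactly $t_j$. Let $d$ be sufficiently large, let $X$ be the ball of radius $R$ about $x_0=0$, and let $h=0$.

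(a) If $T\ge t_{\max}$, then for every randomized algorithm that returns $\hat x\in X$ by time $T$ there are functions satisfying Assumptions 1–2 with
$$\mathbb E\,F(\hat x)-F^*\ge c\,\mathcal E(T),$$
where $c>0$ depends only on $P$. If $T<t_{\max}$, the worst-case expected error is unbounded.

(b) If all $p_j=1$ and the algorithm is deterministic, the functions in (a) can be taken to be quadratic.

We now specialize to Hessian correction. Let all $p_j=2$, write $H_j=M_j$, and suppose $H=\sum_jH_j>0$. Define the weighted power mean

$$\bar t=\Big(\frac1H\sum_{j=1}^JH_j\,t_j^{7/2}\Big)^{2/7}.$$

**Corollary 1.** Under Assumptions 1–3 with all $p_j=2$, the least time that guarantees expected error at most $\varepsilon$ in every dimension is, up to absolute constants,

$$t_{\max}+\bar t\,\Big(\frac{HR^3}{\varepsilon}\Big)^{2/7}.$$

**Corollary 2.** If in addition $F$ is $\mu$-strongly convex on $X$ with $\mu$ known, error $\varepsilon$ can be reached in time

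$$O\Big(\bar t\,\Big(\frac{HR}{\mu}\Big)^{2/7}+t_{\max}\log\log\Big(16+\frac{\mu R^2}{\varepsilon}\Big)\Big).$$

For $\varepsilon<\mu R^2/4$, time $\Omega\big(\bar t\,(HR/\mu)^{2/7}+t_{\max}\big)$ is necessary in high dimension.

**Remark 2 (The gain from asynchrony).** A synchronous method queries every worker once per round and waits for all of them. It is thus an algorithm for the case in which every response takes $t_{\max}$. By Corollary 1, asynchrony improves the leading term by the factor $t_{\max}/\bar t$, up to constants. For equal $H_j$ this factor is at most $J^{2/7}$, and it approaches that value when there is a single severe straggler.

**Remark 3 (The gain from correction).** Suppose each $f_j$ has both an $L_j$-Lipschitz gradient and an $H_j$-Lipschitz Hessian. By Theorem 2(b), deterministic methods without Hessians need time of order at least $R(\sum_jL_jt_j^2/\varepsilon)^{1/2}$, however small the $H_j$ are. With Hessians, the time in Corollary 1 does not involve the $L_j$ at all.

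**Remark 4 (Query budgets).** Given integers $N_j\ge2$, take $t_j=T/N_j$. Theorem 1 then gives error at most $C\sum_jM_jR^{p_j+1}N_j^{-\gamma_j}$ with at most $N_j$ queries to $f_j$. This separates the query complexities of any number of convex functions of any orders, without logarithmic loss.

## 6 Conclusion

For sums of convex functions, the optimal error at a deadline is the sum of the optimal single-worker errors, whatever the orders and speeds. With Hessian correction, slow workers enter the running time through a power mean with exponent $7/2$ and an additive term $t_{\max}$.

The result concerns the information that workers supply. Our constants are large, and the server solves convex programs at every tick, so we make no claim about practical speed. We have not analyzed the specific iteration of Shi et al. (2025), and we do not claim that their spatial objective satisfies Assumption 1. Two questions remain open: the exact rate when only the sum is convex, and the exact rate when response times vary over time.

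## Appendix A. Proofs

### A.1 Proof of Lemma 1

Call $[a,a+\ell]$ *dyadic* if $\ell$ is a power of two dividing $a$. We prove by induction on the right endpoint that every dyadic interval satisfies

$$\|z_{a+\ell}-z_a\|\le2\sqrt{\ell\delta}.\tag{4}$$

**Step 1: (4) up to a given tick implies (a) up to that tick.** An interval with integer endpoints is the union of its maximal dyadic subintervals, and at most two of these have any given length. Summing (4) gives (a), because $4/(1-2^{-1/2})<14$.

**Step 2: (a) up to tick $s'$ implies (b) at $s'$.** Let $a$ and $b$ be as in the definition of $q_{j,s}$, so that $s'-a\le2n_j$. By (a), all of $z_a,\dots,z_{s'}$ lie within $\sqrt2\rho_j$ of $z_a$. The forecast replaces at most $2n_j$ accepted points by $z_a$, and the argument of $Y_{j,b}$ has weight $n_j$. Hence

$$\|Y_{j,b}(z_{s'})-q_{j,s}\|\le\frac{3\sqrt2\,n_j\rho_j}{A_{j,b+1}}\le\frac{5n_j\rho_j}{A_{j,b+1}}.$$

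The gradient of $\varphi_{j,s}-\psi_{j,s}$ at $z$ equals $\nabla f_j-\nabla m_j$ at $Y_{j,b}(z)$. Its value is $A_{j,b+1}/n_j$ times $f_j-m_j$ at that point. Since $A_{j,b+1}\ge K$, (1) gives (b).

Now assume (4) for all right endpoints up to $s-1$. A correction applied at a tick up to $s$ is based at some $\bar s\le s-1$, so its slope $d_{j,\cdot}$ has norm at most $\beta_j$.

In one tick, worker $j$ corrects at most $n_j$ cuts, all with the same $\bar s$. Each has weight at most $\lambda$, and the positive part is 1-Lipschitz. So this worker changes $\Phi(z)$ in that tick by at most

$$\lambda\beta_j\|z-z_{\bar s}\|.\tag{5}$$

From (3) and the definitions of $\lambda$ and $\rho_j$,

$$\lambda\sum_j\beta_j\rho_j\le\frac\delta8,\qquad\lambda\sum_j\beta_j\sqrt{n_j}\le\frac{\sqrt\delta}{112}.\tag{6}$$

Let $\Phi_a$ denote the function (2) at the end of tick $a$. Taking tangents at $z_a$ preserves strong convexity and changes $\Phi(z)$ by $o(\|z-z_a\|)$. It therefore preserves the minimizer and the minimum, and

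$$\Phi_a(z)\ge V_a+\tfrac12\|z-z_a\|^2\quad\text{for }z\in X,\qquad\Phi_a(z_a)=V_a.\tag{7}$$

**Step 3: (c) at tick $s$.** The corrections of worker $j$ at tick $s$ have $0\le s-1-\bar s\le2n_j$. By (a), (5) and (6), all corrections together change $\Phi_{s-1}(z)$ by at most

$$\lambda\sum_j\beta_j\big(\|z-z_{s-1}\|+\sqrt2\rho_j\big)\le\frac{\sqrt\delta}{112}\|z-z_{s-1}\|+\frac{\sqrt2}8\delta .$$

Evaluating at $z_{s-1}$ gives $V_s^-\le V_{s-1}+\delta/4$. By (7),

$$V_s^-\ge V_{s-1}-\frac{\sqrt2}8\delta-\frac{\delta}{2\cdot112^2}\ge V_{s-1}-\frac\delta4.$$

This proves (c). In particular, $V$ increases by at most $5\delta/4$ in each tick up to $s$.

**Step 4: (4) for a dyadic interval $[a,s]$ of length $\ell$.** Put $D=\|z_s-z_a\|$, and call the cuts $1,\dots,a$ *old*.

No term of an old cut is replaced by its tangent during ticks $a+1,\dots,s-1$. Indeed, if $n_j\le\ell$, then $n_j\mid a$ and the replacement has already happened. If $n_j>\ell$, no multiple of $n_j$ lies strictly between $a$ and $s$.

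Among the ticks $a+1,\dots,s$, worker $j$ corrects old cuts in at most $\min(\ell,2n_j)$ ticks, always with $a-2n_j<\bar s\le a$. For $n_j\le\ell$ this holds because all old epochs end by tick $a$. For $n_j>\ell$ it holds because corrections begin only after tick $\bar s+n_j$.

Use (a), (5), (6) and $\min(\ell,2n_j)\le\sqrt{2\ell n_j}$. These corrections change the old cuts at $z_s$ by at most

$$\lambda\sum_j\beta_j\min(\ell,2n_j)\big(D+\sqrt2\rho_j\big)\le\frac{\sqrt{2\ell\delta}}{112}D+\frac{\sqrt2}{8}\ell\delta\le\frac{D\sqrt{\ell\delta}+\ell\delta}4 .$$

The newer cuts are nonnegative. Dropping them and applying (7),

$$V_a+\frac54\ell\delta\ \ge\ V_s\ \ge\ V_a+\frac{D^2}2-\frac{D\sqrt{\ell\delta}+\ell\delta}4 .$$

Thus $x=D/\sqrt{\ell\delta}$ satisfies $2x^2-x-6\le0$, so $x\le2$. This completes the induction. ∎

### A.2 Proof of Proposition 1

We first show that, for every $b$ for which $U_{j,b}$ is defined,

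$$A_{j,b}\,f_j(S_{bn_j}/A_{j,b})\le U_{j,b}+5n_j\rho_j\beta_j.\tag{8}$$

For $b=0$ this follows from the definition of $U_{j,0}$. For a completed block $b$, the point $S_{(b+1)n_j}/A_{j,b+1}$ is the average of $Y_{j,b}(z_s)$ over the accepted ticks of the block. Summing over these ticks, Jensen's inequality and Lemma 1(b) give

$$A_{j,b+1}f_j(S_{(b+1)n_j}/A_{j,b+1})\le U_{j,b}+\sum_s\varphi_{j,s}(z_s)\le U_{j,b+1}+5n_j\rho_j\beta_j .$$

This proves (8). Convexity of $f_j$ and (8) then imply

$$\varphi_{j,s}(x)\le f_j(x)+5\rho_j\beta_j\qquad\text{for all }x\in X.\tag{9}$$

**Case 1: $K$ points are accepted.** At an accepted tick, the value of cut $s$ at $z_s$ is at most $V_s-V_s^-\le\delta$. Its weight is $\lambda$, so

$$h(z_s)+\sum_j\psi_{j,s}(z_s)\le\theta+8\sigma .$$

Sum this over the accepted ticks. Apply (8) with $b=K/n_j$, convexity of $h$, and $n_j\le K$. For $y=S_K/(2K)$ we obtain

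$$2KF(y)\le KF(y_0)+K(\theta+8\sigma)+5K\sigma .$$

Hence $F(y)\le F(y_0)-G/4+7\sigma\le F^*+\frac34G+7\sigma$.

**Case 2: fewer than $K$ points are accepted in $n$ ticks.** At least $K$ ticks are rejected, and each of them has $V_s=V_s^-+\delta$. Every tick has $V_s\ge V_s^-$. Lemma 1(c) gives

$$V_n\ge K\delta-n\delta/4=R^2 .$$

Suppose that $F^*\le\theta-10\sigma$, and let $x^*$ be a minimizer. At the end of tick $n$, every term $c_{j,s}$ is affine, with value $\psi_{j,s}(z_{\bar s})$ at $z_{\bar s}$. If $s\le n-2n_j$, its slope is exactly $\nabla\varphi_{j,s}(z_{\bar s})$. Otherwise its slope is within $\beta_j$ of that vector.

Convexity of $\varphi_{j,s}$, Lemma 1(b) and (9) therefore yield

$$c_{j,s}(x^*)\le f_j(x^*)+10\rho_j\beta_j+2R\beta_j\,\mathbf 1\{s>n-2n_j\}.$$

Insert this into (2), and use $n_j\le\sqrt{nn_j}$ and (6):

$$V_n\le\Phi_n(x^*)\le\frac{R^2}2+4R\lambda\sum_jn_j\beta_j\le\frac{R^2}2+\frac{4R\sqrt{n\delta}}{112}=\frac{R^2}2+\frac{R^2}{14}.$$

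This contradicts $V_n\ge R^2$. Hence $F^*>\theta-10\sigma$, which means that the returned point satisfies $F(y_0)-F^*<G/2+10\sigma$. ∎

### A.3 Proof of Theorem 1

**Timing.** In a phase of length $T_i$, the $n$ ticks take $T_i/2$. An unfrozen worker has $5t_j\le T_i/4$, which is the duration of $K$ ticks. So $n_j\le K$, and the worker's two preliminary queries fit into the other half of the phase. Every query is answered by the time of tick $n$. The total time is at most $t_{\max}+r\sum_{i\ge1}T_i\le T$.

**Accuracy.** We claim that $G$ always bounds $F(y)-F^*$. Initially, (1) and $T_I\le t_{\min}$ give

$$F(y)-F^*\le2\sum_jM_jR^{p_j+1}\le2\mathcal E(T_I).$$

The first inequality also settles the case in which all $M_j=0$.

Now consider a phase of length $T_i$. By minimality of $n_j$, an epoch lasts at most $10t_j$, so $n_j/n\le20t_j/T_i$. Thus $\sigma=C_0\mathcal E(T_i)$ satisfies (3).

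Freezing changes the objective, uniformly on $X$, by at most

$$\sum_{j:\,20t_j>T_i}M_jR^{p_j+1}\le20^\gamma\mathcal E(T_i)\le\sigma .$$

So $G+2\sigma$ is a valid gap bound for the modified objective. By Proposition 1, the new gap for $F$ is at most

$$\tfrac34(G+2\sigma)+10\sigma+2\sigma\le\tfrac34G+14\sigma.$$

This proves the claim.

Let $G_i$ be the value of $G$ after the $r$ phases of length $T_i$, and let $G_{I+1}$ be its initial value. Then

$$G_i\le2^{-\gamma-1}G_{i+1}+56C_0\mathcal E(T_i).$$

Since $\mathcal E(T_{i+1})\le2^\gamma\mathcal E(T_i)$, downward induction gives $G_i\le112C_0\mathcal E(T_i)$. Therefore $G_1\le112C_0(4r)^\gamma\mathcal E(T)$. ∎

### A.4 Proof of Theorem 2

If $T<t_{\max}$, give the slowest worker the function $\pm\Lambda x_1$ with a uniformly random sign, and give the others zero. The output is independent of the sign, so the expected error is $\Lambda R$ for arbitrary $\Lambda>0$. From now on let $T\ge t_{\max}$.

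**Construction.** Choose a power of two $n$ with $T/n\le t_{\min}$. Let $n_j$ be the largest power of two with $n_jT/n\le t_j$. Then $n_j\le n$, and $B_j:=4n/n_j\le8T/t_j$.

Let $u_1,\dots,u_{4n}$ be a uniformly random orthonormal system in $\mathbb R^d$. Define

$$\xi_{j,0}=\frac R{\sqrt{B_j}},\qquad\xi_{j,b}(x)=\frac1{\sqrt{n_j}}\sum_{(b-1)n_j<i\le bn_j}\langle u_i,x\rangle\quad(1\le b\le B_j).$$

With $\eta=R/(8(4n)^{3/2})$, let

$$f_j(x)=\frac{M_j}{2^{p_j+1}(p_j+1)!}\sum_{b=1}^{B_j}\big[\xi_{j,b-1}(x)-\xi_{j,b}(x)-3\eta\big]_+^{p_j+1}.$$

These functions are convex and nonnegative. They all vanish at $x^*=R(4n)^{-1/2}\sum_iu_i\in X$, so $F^*=0$.

For fixed $j$, the functionals $\xi_{j,b}$ with $b\ge1$ are orthonormal. The linear part $W$ of the vector of bracketed arguments therefore has norm at most 2. The $p$-th derivative of $[t]_+^{p+1}/(p+1)!$ is $[t]_+$. So for $p=p_j$ and any unit vector $w$,

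$$\big|(D^pf_j(x)-D^pf_j(x'))[w]^p\big|\le\frac{M_j}{2^{p+1}}\|W(x-x')\|\,\|Ww\|^p\le M_j\|x-x'\| .$$

Thus Assumption 2 holds.

**Information spreads at the same speed for all workers.** Call $x$ *$k$-blind* if $|\langle u_i,x\rangle|\le\eta/\sqrt{4n}$ for all $i>k$. For such a point, $|\xi_{j,b}(x)|\le\eta$ whenever $(b-1)n_j\ge k$. The summands with $(b-2)n_j\ge k$ then vanish in a neighborhood of $x$.

Let $f_j^{(k)}$ be the sum of the other summands. It involves only vectors $u_i$ with $i<k+2n_j$, and it agrees with $f_j$ near every $k$-blind point.

Put $k(t)=\lfloor2nt/T\rfloor$. Consider a modified run in which a query started by worker $j$ at time $t$ is answered using $f_j^{(k(t))}$. If necessary, extend the algorithm arbitrarily to such answers.

We have $k(t+t_j)\ge k(t)+2n_j$. Consequently, everything the algorithm does at times with $k(t)\le k$ is a function of its random seed and of $u_1,\dots,u_k$.

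Given these, each $u_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension at least $d-4n$. For any $x\in X$ determined by them, Markov's inequality gives

$$\Pr\Big(|\langle u_i,x\rangle|>\frac{\eta}{\sqrt{4n}}\Big)\le\frac{4nR^2}{(d-4n)\eta^2}.$$

At most $\sum_j(T/t_j+1)$ queries are started by time $T$. Take a union bound over $k$, over $i$, and over the queries and the output. For large $d$, with probability at least $1/2$, every point produced at a time $t$ is $k(t)$-blind. On this event the modified run coincides with the true run, and $\hat x$ is $2n$-blind.

**Error of a blind output.** Since $(B_j-1)n_j\ge2n$, we have $\xi_{j,B_j}(\hat x)\le\eta$. The bracketed arguments in $f_j(\hat x)$ telescope, so their average is at least

$$RB_j^{-3/2}-4\eta\ge\tfrac12RB_j^{-3/2}.$$

By Jensen's inequality, simultaneously for all $j$,

$$f_j(\hat x)\ge\frac{M_jR^{p_j+1}B_j^{-\gamma_j}}{4^{p_j+1}(p_j+1)!}.$$

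With $c^{-1}=2\cdot4^{P+1}(P+1)!\,8^\gamma$, it follows that

$$\Pr\Big(\sum_jf_j(\hat x)\ge2c\,\mathcal E(T)\Big)\ge\frac12 .\tag{10}$$

The error is always nonnegative. Hence some fixed orthonormal system gives expected error at least $c\,\mathcal E(T)$, which proves (a).

**Part (b).** Take instead $f_j=\frac{M_j}8\sum_b(\xi_{j,b-1}-\xi_{j,b})^2$, whose gradient is $M_j$-Lipschitz. Define the modified run as before.

For a deterministic algorithm we can choose the vectors successively. Let $u_{k+1}$ be orthogonal to $u_1,\dots,u_k$ and to all points produced at times with $k(t)\le k$. This is possible for large $d$.

The omitted summands then have zero value and gradient at each query, so the two runs coincide. Finally $\xi_{j,B_j}(\hat x)=0$, and Jensen's inequality gives $f_j(\hat x)\ge M_jR^2/(8B_j^2)$. Summing over $j$ proves (b). ∎

### A.5 Proofs of the Corollaries

When all $p_j=2$ we have $\mathcal E(T)=HR^3(\bar t/T)^{7/2}$. Corollary 1 follows directly from Theorems 1 and 2.

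For the upper bound in Corollary 2, define

$$a(R)=\frac{2CHR}{\mu}\Big(\frac{\bar t}{2t_{\max}}\Big)^{7/2}.$$

By Theorem 1, a run of length $T\ge2t_{\max}$ returns a point $y$ with $F(y)-F^*\le\mu R'^2/2$, where

$$(R'/R)^2=a(R)\,(2t_{\max}/T)^{7/2}.$$

Strong convexity gives $\|y-x^*\|\le R'$. We may therefore restart from $y$ on the intersection of $X$ with the ball of radius $R'$ about $y$.

While $a>1/4$, take $T=2t_{\max}(4a)^{2/7}$, which halves both $R$ and $a$. These run lengths decrease geometrically, and their sum is $O(\bar t\,(HR/\mu)^{2/7})$.

Once $a\le1/4$, take $T=2t_{\max}$, which replaces $a$ by $a^{3/2}$. After $k\ge1$ such runs the error is at most $\frac12\mu R^2\,16^{1-(3/2)^k}$, where $R$ is the original radius. This gives the $\log\log$ term.

For the lower bound, use the instances of Section A.4 with the known term $h(x)=\mu\|x\|^2/2$. The linear instance again forces $T\ge t_{\max}$.

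For the chain instance, $F^*\le\mu R^2/2$ and (10) still holds. If $2c\,\mathcal E(T)\ge\mu R^2$, the expected error is therefore at least $\mu R^2/4$. So $\varepsilon<\mu R^2/4$ requires $T>\bar t\,(2cHR/\mu)^{2/7}$. ∎
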